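# Worst-Case Iteration Bounds for Safeguarded Q Methods on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two deterministic short-step variants of the Q method with polynomial iteration bounds, in exact arithmetic, on every symmetric cone program whose constraint map is surjective. They do not rescale the data and need no feasibility or nondegeneracy assumption. Each returns an approximate solution or shows that no complementary solution of a prescribed size exists. Let $\nu-1$ be the rank of the cone and $r$ the largest rank of an irreducible factor. Let $\mathcal L$ be a factor logarithmic in the accuracy, rank, size bound and initial residuals. The first variant starts with distinct eigenvalues in each factor, keeps the exponential update of the frame, and takes $O(r^{3/2}\sqrt\nu\,\mathcal L)$ iterations. The second uses plane rotations and takes $O(\sqrt\nu\,\mathcal L)$. A $2\times2$ example shows that the algorithm of Alizadeh and Xia can fail without their hypothesis on the iterates.

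**Key words.** Symmetric cone programming, Q method, infeasible interior point method, Jordan algebras, iteration complexity.

## 1 Introduction

The Q method of Alizadeh, Haeberly and Overton [1] for semidefinite programming (SDP) exploits the fact that primal and dual points on the central path commute. Both are stored in one frame, $x=Q\lambda$ and $z=Q\omega$. Newton's method is applied to $\lambda$, $\omega$, the multiplier $y$ and the rotation $Q$, which is updated to $Q\exp(S)$ with $S$ skew. Membership in the cone then amounts to positivity of $\lambda$ and $\omega$. Alizadeh and Xia extended the method to second-order cone programming (SOCP) [12] and to all symmetric cones [2].

The main convergence result of [2] is its Theorem 3.1. It says that an infeasible interior point algorithm modeled on [6] stops after finitely many steps, *provided that* the least singular value of the Newton operator is bounded away from zero along infinitely many iterations. This hypothesis concerns the iterates, and the theorem gives no iteration count. One difficulty is that $S$ is found by dividing by differences of eigenvalues, which may be arbitrarily small. We know of no published iteration bound for the method.

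In this paper we remove the hypothesis and obtain worst-case bounds, at the price of safeguarding the algorithm. We assume exact arithmetic and a surjective constraint map. The primal starting point is an interior point given in polar form, and the dual starting point is its inverse.

- Algorithm 1 solves the Newton system of the Q method and updates the frame by an exponential. From any start with distinct eigenvalues in each factor, it stops in $O(r^{3/2}\sqrt\nu\,\mathcal L)$ iterations (Theorem 3.1). This is at most $O(\nu^2\mathcal L)$, and it is $O(\sqrt\nu\,\mathcal L)$ when the factors have bounded rank.
- Algorithm 2 replaces the exponential by at most $3r(r-1)$ plane rotations per factor. It allows repeated eigenvalues and stops in $O(\sqrt\nu\,\mathcal L)$ iterations on every symmetric cone (Theorem 4.1).
- Some change to the algorithm of [2] is needed. With its reference step size and admissible parameters, it fails from an open set of starting points on a strictly feasible $2\times2$ program (Proposition 5.1).

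Both algorithms return an approximate solution or exclude complementary solutions of a prescribed size. Both follow the homogeneous model by short steps and keep $\lambda_j\omega_j=\mu$ exactly. Algorithm 1 also pushes close eigenvalues apart. Its analysis rests on two estimates. The first bounds the nonlinearity of $Q\exp(S)$ by the *relative* eigenvalue gaps, whatever the condition number of $x$. The second is a potential function which shows that opening these gaps does not undo the progress of Newton's method.

The order $\sqrt\nu$ is known for other interior point methods [7, 10] and for a smoothing Newton method [3]. We bring it to the Q method and do not lower it. The closest work is Permenter's geodesic method [9], from which we take the device of keeping $xz=\mu e$ while relaxing the linear equations. Our reduced direction is his direction, applied to the homogeneous model. His update moves along geodesics and does not maintain a frame. The homogeneous model and the stopping argument come from [14, 13, 8]. Blockwise step sizes, and perturbations that keep eigenvalues distinct, appear without gap estimates in [2, Remark 2.1]. The rotations of Algorithm 2 are Jacobi's; see [11] for a Lie algebra version and [4] for the determinant ratio that we use to analyze them.

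In §2 we set up the Newton system and prove the basic estimates. Algorithms 1 and 2 are analyzed in §3 and §4. Examples are in §5, and §6 concludes. The Appendix states the facts on Jordan algebras that we use.

### Notations

Let $V$ be a Euclidean Jordan algebra. We work in $U=V\oplus\mathbb R$, with identity $e$, rank $\nu$, inner product $\langle a,a'\rangle=\operatorname{tr}(aa')$ and the induced norm. Its simple ideals, called blocks, have ranks $r_1,\dots,r_n$, and $r=\max_i r_i$. In either algebra, $Sq$ is the cone of squares and $\succeq$ is its order.

We write $L(a)$ for multiplication by $a$ and $P(a)=2L(a)^2-L(a^2)$. The groups $G$ and $K$ are the identity components of the automorphism groups of the cone and of the algebra $U$. Their elements preserve each block.

Fix a Jordan frame $f_1,\dots,f_\nu$, where $f_\nu$ spans the summand $\mathbb R$. A vector $\lambda\in\mathbb R^\nu$ is identified with the *diagonal* element $\sum\lambda_jf_j$. For $a\in U$:

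- $a_{jl}=a_{lj}$ is its component in the Peirce space $U_{jl}$, and $a_j=\langle a,f_j\rangle$;
- $a^\circ=\sum a_jf_j$ and $a^\perp=a-a^\circ$;
- $a_{(i)}$ is its component in block $i$, and $s(a)=(\|a_{(1)}\|,\dots,\|a_{(n)}\|)$.

Note that $\|s(a)-s(a')\|\le\|a-a'\|$.

The *relative gap* of $\lambda>0$ in block $i$ is
$$g_i=\min\frac{|\lambda_j-\lambda_l|}{\max(\lambda_j,\lambda_l)},$$
taken over distinct indices $j,l$ of that block. We set $g_i=\infty$ if $r_i=1$, and call $\lambda$ *regular* if every $g_i>0$.

Finally, $\mathfrak l$ is the space of operators $S=\sum_{j<l}[L(f_j),L(\xi_{jl})]$ with $\xi_{jl}\in U_{jl}$. By (A2), for diagonal $\lambda$,
$$S\lambda=\tfrac14\sum_{j<l}(\lambda_l-\lambda_j)\xi_{jl}.\tag{1}$$

## 2 The Symmetric Cone Program

We define a proximity measure in §2.1 and connect it with the Newton system in §2.2. We estimate the exponential update in §2.3 and give the stopping rule in §2.4.

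### 2.1 Basic Properties

The primal and dual programs are
$$\min\{\langle c,x\rangle: Ax=b,\ x\in Sq\},\qquad \max\{\langle b,y\rangle: A^*y+z=c,\ z\in Sq\},$$
where $A$ maps $V$ onto a Euclidean space $Y$. For $u=(x,\tau)$ and $v=(z,\kappa)$ in $U$, put
$$R(u,v,y)=\big(Ax-\tau b,\ \ A^*y+z-\tau c,\ \ \langle b,y\rangle-\langle c,x\rangle-\kappa\big).$$
Choose $x^0\in\operatorname{Int}Sq$ and $y^0\in Y$. Set $z^0=(x^0)^{-1}$, $u^0=(x^0,1)$, $v^0=(z^0,1)$ and $R^0=R(u^0,v^0,y^0)$. Define
$$\mathcal H=\{(u,v):R(u,v,y)=0\text{ for some }y\},\qquad \mathcal F_\mu=\mu(u^0,v^0)+\mathcal H .$$
Thus $(u,v)\in\mathcal F_\mu$ if and only if $R(u,v,y)=\mu R^0$ for some $y$. This $y$ is unique because $A^*$ is injective.

The map $R$ is onto, so $\dim\mathcal H=\dim U$. Substitution gives $\langle u,v\rangle=0$ on $\mathcal H$, and polarization gives
$$\langle u_1,v_2\rangle+\langle u_2,v_1\rangle=0\qquad\text{for }(u_1,v_1),(u_2,v_2)\in\mathcal H.\tag{2}$$

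**Lemma 2.1** *For $T\in G$ and $\mu>0$ there is a unique $d\in U$ such that*
$$(u',v'):=\big(T(e+d),\ \mu T^{-*}(e-d)\big)\in\mathcal F_\mu.\tag{3}$$
*If also $(T(e+p),\mu T^{-*}(e+q))\in\mathcal F_\mu$, then $\|d-\frac12(p-q)\|=\frac12\|p+q\|$.*

**Proof:** The space $\mathcal H_T=\{(p,q):(Tp,\mu T^{-*}q)\in\mathcal H\}$ has dimension $\dim U$, and $\langle p,q\rangle=0$ on it. It therefore meets $\{(d,-d):d\in U\}$ only in $0$. The two spaces are complementary, which proves the first claim.

For the second, $(p-d,q+d)\in\mathcal H_T$. Since $p-d$ and $q+d$ are orthogonal, their sum and their difference have the same norm. ∎

Put $u=Te$ and $\Delta u=Td$. By (A3), condition (3) reads
$$\big(u+\Delta u,\ \mu u^{-1}-\mu P(u)^{-1}\Delta u\big)\in\mathcal F_\mu,\tag{4}$$
and $\|d_{(i)}\|^2=\langle\Delta u_{(i)},P(u)^{-1}\Delta u_{(i)}\rangle$. So the quantities
$$s(u,\mu):=s(d),\qquad\sigma(u,\mu):=\|d\|$$
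depend on $T$ only through $u$. We use $\sigma$ as the proximity measure. Note that $\sigma(u^0,1)=0$.

**Lemma 2.2** *Let $T$, $u$, $d$ be as above and $\sigma=\|d\|$.*

*(a) If $0<t\le1$, then $\sigma(u,t\mu)\le\sigma+(1-t)(\sqrt\nu+\sigma)$.*

*(b) If $\|h\|\le0.024$, $\|d-h\|\le0.024$ and $u^+=T(e+h)$, then*
$$\|s(u^+,\mu)-s(d-h)\|\le\|h\|/20 .$$

**Proof:** (a) Multiply (3) by $t$. Lemma 2.1 then applies to $(T,t\mu)$ with $p=t(e+d)-e$ and $q=-d$. The new direction $d^+$ satisfies
$$\|d^+-d\|=\|d^++q\|\le\|p+q\|=(1-t)\|e+d\|.$$

(b) Put $B=P((e+h)^{1/2})$ and $a=d-h$. Then $TBe=u^+$. The pair (3) equals $(TB(e+p),\mu(TB)^{-*}(e+q))$ with
$$p=B^{-1}(e+d)-e=B^{-1}a,\qquad q=B(e-d)-e=-Ba-h^2 .$$
Here we used $B^{-1}(e+h)=e$ and $B(e-h)=e-h^2$.

Let $d^+$ be the direction for $(TB,\mu)$. By Lemma 2.1,
$$\|d^+-a\|\le\Big(\tfrac12\|B^{-1}-B\|+\big\|\tfrac12(B^{-1}+B)-I\big\|\Big)\|a\|+\|h^2\| .$$
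The spectrum of $B$ lies in $[1-\|h\|,(1-\|h\|)^{-1}]$, so the coefficient of $\|a\|$ is at most $\|h\|/(1-\|h\|)$. Hence
$$\|d^+-a\|\le\Big(\frac{0.024}{0.976}+0.024\Big)\|h\|\le\frac{\|h\|}{20}.\qquad∎$$

### 2.2 The Newton System

An iterate consists of $Q\in K$, $\lambda>0$, $y$ and $\mu>0$. It determines $\omega=\mu\lambda^{-1}$, $u=Q\lambda$ and $v=Q\omega$. Linearizing $Q\exp(S)$ gives the following system in $\Delta\lambda,\Delta\omega,\Delta y$ and $S\in\mathfrak l$:
$$R\big(Q(\lambda+\Delta\lambda+S\lambda),\ Q(\omega+\Delta\omega+S\omega),\ y+\Delta y\big)=\mu R^0,\tag{5a}$$
$$\lambda_j\Delta\omega_j+\omega_j\Delta\lambda_j=0\qquad(j=1,\dots,\nu).\tag{5b}$$
Its operator is that of [2, (5)], bordered by the scalar pair $(\tau,\kappa)$. From now on,
$$\Pi=P(\lambda^{1/2}),\qquad T=Q\Pi,$$
so that $u=Te$ and $v=\mu T^{-*}e$.

**Lemma 2.3** *If $\lambda$ is regular, then (5) has a unique solution. It is related to the direction $d$ of (3) by*
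$$\Pi^{-1}\Delta\lambda=d^\circ,\qquad\Pi^{-1}S\lambda=d^\perp.$$

**Proof:** By (1), the map $(\Delta\lambda,S)\mapsto d:=\Pi^{-1}(\Delta\lambda+S\lambda)$ is a bijection onto $U$. Equation (5b) says $\Delta\omega_j=-\mu\Delta\lambda_j/\lambda_j^2$. Also
$$\omega_l-\omega_j=-\mu(\lambda_l-\lambda_j)/(\lambda_j\lambda_l).$$
By (1) and (A2), $\Delta\omega+S\omega=-\mu\Pi^{-1}d$. So (5a) is (3), together with the equation that determines $y+\Delta y$. ∎

### 2.3 The Exponential Update

The next bound involves the eigenvalues only through their relative gaps.

**Lemma 2.4** *Let $\lambda$ be regular, $S\in\mathfrak l$ and $h=\Pi^{-1}S\lambda$. Then*
$$\|\Pi^{-1}S\,\Pi\|\le6\max_i\|h_{(i)}\|/g_i.$$
*If $\|h_{(i)}\|\le g_i/100$ for all $i$, then*
$$\|\Pi^{-1}\exp(S)\lambda-e-h\|\le0.031\|h\|.$$

**Proof:** The operator $\Theta=\Pi^{-1}S\,\Pi$ preserves blocks. For the first claim we may therefore work in one block, with relative gap $g$. Write $\xi_{kj}=\xi_{jk}$. By (1),
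$$\|\xi_{jk}\|=\frac{4\sqrt{\lambda_j\lambda_k}}{|\lambda_j-\lambda_k|}\,\|h_{jk}\|.$$

Let $a$ belong to the block. By (A1), the term of $S$ containing $\xi_{jk}$ can only exchange one index $k$ of a Peirce component of $a$ for $j$, or one index $j$ for $k$. Consider the part that takes $a_{kl}$ into $U_{jl}$, where $l$ may equal $j$ or $k$.

The eigenvalues of $L(f_j)$ on $U_{jl}$ and $U_{kl}$ differ by $\frac12$, and so do those of $L(f_k)$. This part is therefore $\pm\frac12(\xi_{jk}a_{kl})_{jl}$. Conjugation by $\Pi$ multiplies it by $\sqrt{\lambda_k/\lambda_j}$. Its contribution to $\Theta a$ thus has norm at most
$$\frac{2\lambda_k}{|\lambda_j-\lambda_k|}\|h_{jk}\|\,\|a_{kl}\|\le\frac2g\|h_{jk}\|\,\|a_{kl}\| .$$

Form the symmetric matrices $\mathsf M=(\|h_{jk}\|)$ and $\mathsf N=(\|a_{kl}\|)$, and let $\mathsf C=\mathsf M\mathsf N$. Summing the contributions gives
$$\|(\Theta a)_{jl}\|\le\tfrac2g(\mathsf C_{jl}+\mathsf C_{lj})\quad(j\ne l),\qquad\|(\Theta a)_{jj}\|\le\tfrac2g\mathsf C_{jj}.$$
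Since $\|\mathsf M\|_F^2\le2\|h\|^2$ and $\|\mathsf N\|_F^2\le2\|a\|^2$,
$$\|\Theta a\|^2\le\frac8{g^2}\|\mathsf C\|_F^2\le\frac{32}{g^2}\|h\|^2\|a\|^2 .$$
This proves the first claim.

For the second claim, $\|\Theta\|\le0.06$, $\Theta e=h$ and $\Pi^{-1}\exp(S)\lambda=\exp(\Theta)e$. The remainder $\sum_{k\ge2}\Theta^{k-1}h/k!$ has norm at most $0.031\|h\|$. ∎

### 2.4 The Stopping Rule

Fix tolerances $\epsilon_p,\epsilon_d,\epsilon_c>0$ and a size bound $\Upsilon>0$. Put $\Upsilon_1=1+\Upsilon$ and
$$\bar\mu=\min\left\{1,\ \frac{\epsilon_p}{2\Upsilon_1\|Ax^0-b\|},\ \frac{\epsilon_d}{2\Upsilon_1\|A^*y^0+z^0-c\|},\ \frac{\epsilon_c}{4\nu\Upsilon_1^2}\right\},$$
omitting any term with a zero denominator. The factor in our bounds is $\mathcal L=1+\log(1/\bar\mu)$.

**Lemma 2.5** *Suppose $\mu\le\bar\mu$ and $\sigma(u,\mu)\le1/200$. Let $u'=(x',\tau')$ and $v'=(z',\kappa')$ be given by (3), and let $y'$ satisfy $R(u',v',y')=\mu R^0$.*

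*(i) If $\tau'\ge1/(2\Upsilon_1)$, then $(x,y,z)=(x',y',z')/\tau'$ has $x,z\in\operatorname{Int}Sq$ and*
$$\|Ax-b\|\le\epsilon_p,\qquad\|A^*y+z-c\|\le\epsilon_d,\qquad\langle x,z\rangle\le\epsilon_c .$$

*(ii) Otherwise, no feasible $(x^*,y^*,z^*)$ satisfies both $\langle x^*,z^*\rangle=0$ and $\langle x^*,z^0\rangle+\langle x^0,z^*\rangle\le\Upsilon$.*

**Proof:** By (3), $u'$ and $v'$ are interior points with
$$\langle u',v'\rangle=\mu(\nu-\sigma^2),\qquad\tau'\kappa'=\mu(1-d_\nu^2)\ge\mu/2.$$
Part (i) follows on dividing $R(u',v',y')=\mu R^0$ by $\tau'$.

For (ii), suppose that such a triple exists. Then $u^*=(x^*,1)$ and $v^*=(z^*,0)$ form a pair in $\mathcal H$. Apply (2) to this pair and $(u'-\mu u^0,v'-\mu v^0)$:
$$\kappa'\le\langle u',v^*\rangle+\langle u^*,v'\rangle=\mu\big(\langle x^0,z^*\rangle+\langle x^*,z^0\rangle+1\big)\le\mu\Upsilon_1 .$$
Hence $\tau'\ge1/(2\Upsilon_1)$, a contradiction. ∎

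If both programs are strictly feasible, a complementary feasible triple exists. Case (i) then occurs whenever $\Upsilon$ is at least the size of one such triple, measured as in (ii).

## 3 An Infeasible Interior Point Algorithm

We state the algorithm in §3.1, bound its iteration count in §3.2, and bound its iterates in §3.3. The constants are not optimized.

### 3.1 The Algorithm

To *spread* a positive vector with parameters $\delta_i\in(0,1)$, list its entries in block $i$ as $a_1\le\dots\le a_{r_i}$. Replace them, in their original positions, by
$$a'_1=a_1,\qquad a'_j=\max\{a_j,\ a'_{j-1}/(1-\delta_i)\}.$$
The result has $g_i\ge\delta_i$, and a block that already had this property is unchanged.

Write $a'_j=a_j(1+\pi_j)$. By induction, $0\le\pi_j\le(1-\delta_i)^{1-j}-1$. If $r\delta_i\le0.4$ for all $i$, Bernoulli's inequality gives $\pi_j\le(j-1)\delta_i/0.6$. Since $\sum_{j\le r}(j-1)^2\le r^3/3$, we obtain
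$$\|\pi\|\le r^{3/2}\|\delta\|.\tag{6}$$

**Algorithm 1**

Set $\gamma=1/(2000\,r^{3/2})$ and $t=1-1/(400\sqrt\nu)$. Start from $\mu=1$, $y=y^0$ and $u^0=Q\lambda$ with $\lambda$ regular.

**Repeat**

1. Set $\omega=\mu\lambda^{-1}$ and solve (5). Form $d=\Pi^{-1}(\Delta\lambda+S\lambda)$, $s=s(d)$ and $\sigma=\|d\|$. Set $y\leftarrow y+\Delta y$.
2. If $\sigma\le1/200$ and $\mu\le\bar\mu$, stop with the outcome given by Lemma 2.5. If $\sigma\le1/200$ and $\mu>\bar\mu$, set $\mu\leftarrow t\mu$ and begin the next iteration.
3. Let $S_{(i)}$ be the part of $S$ in block $i$. Put
$$\gamma_i=\min\Big\{\gamma,\frac{g_i}{100s_i}\Big\},\qquad\hat S=\sum_i\gamma_iS_{(i)},\qquad\hat h=\sum_i\gamma_id^\perp_{(i)},$$
with $\gamma_i=\gamma$ when $s_i=0$.
   - *Rotation step.* If $\|\hat h\|\ge\gamma\sigma/2$, set $Q\leftarrow Q\exp(\hat S)$.
   - *Eigenvalue step.* Otherwise, replace $\lambda$ by the result of spreading $\lambda+\Delta\lambda$ with $\delta_i=100\gamma(s_i+\sigma/\sqrt n)$.

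**End**

No spectral decomposition is computed at any iteration.

### 3.2 Convergence Results

Spreading can increase $\sigma$, so we also measure how far the gaps fall short of what the step size $\gamma$ requires. Define
$$w_i=\frac{g_i}{100\gamma},\qquad\chi=\|(s-w)_+\|,\qquad\Psi=\sigma+\chi,$$
where the positive part is taken entrywise. Then $\sigma\le\Psi\le2\sigma$.

**Lemma 3.1** *Suppose that $\lambda$ is regular and $0<\Psi\le1/50$. After Step 3, $\lambda$ is again positive and regular, and*
$$\Psi^+\le(1-\gamma/13)\Psi .$$

**Proof:** A superscript $+$ denotes values at the new iterate, with the same $\mu$. Note that $0<\sigma\le0.02$.

*Rotation step.* The eigenvalues do not change, so $w^+=w$. By Lemma 2.3, $\hat h=\Pi^{-1}\hat S\lambda$, and $\|\hat h_{(i)}\|\le\gamma_is_i\le g_i/100$. Lemma 2.4 then gives $u^+=T(e+h)$ with
$$\|h-\hat h\|\le0.031\|\hat h\|.$$

Since $0\le\gamma_i\le\gamma<1$, we have $s(d-\hat h)\le s$ entrywise, and
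$$\langle d,\hat h\rangle=\sum_i\gamma_i\|d^\perp_{(i)}\|^2\ge\|\hat h\|^2/\gamma .$$
Together with $\|\hat h\|\ge\gamma\sigma/2$, this yields
$$\|d-\hat h\|^2\le\sigma^2-(2/\gamma-1)\|\hat h\|^2\le\sigma^2-(1-\gamma/2)\sigma\|\hat h\|.$$
Hence $\|d-\hat h\|\le\sigma-0.49\|\hat h\|$.

It follows that $\|d-h\|\le\sigma$. Also $\|h\|\le1.031\|\hat h\|\le1.031\gamma\sigma$. So Lemma 2.2(b) applies and gives
$$\|s^+-s(d-\hat h)\|\le(0.031+1.031/20)\|\hat h\|\le0.09\|\hat h\|.$$
Therefore $\sigma^+\le\sigma-0.4\|\hat h\|$ and $\chi^+\le\chi+0.09\|\hat h\|$. Adding,
$$\Psi^+\le\Psi-0.31\|\hat h\|\le\Psi-0.155\gamma\sigma\le(1-\gamma/13)\Psi .$$

*Eigenvalue step.* For $s_i>0$ we have $\gamma_i/\gamma=\min\{1,w_i/s_i\}$ and $\|d^\perp_{(i)}\|\le s_i$. Hence $\|d^\perp-\hat h/\gamma\|\le\chi$. Since the test for a rotation step failed,
$$\|d^\perp\|\le\sigma/2+\chi.\tag{7}$$

The vector $\lambda+\Delta\lambda=\lambda(e+d^\circ)$ is positive. The spreading parameters are positive and satisfy $\|\delta\|\le200\gamma\sigma$, so $r\delta_i\le0.002$. Thus the new vector is regular, and (6) gives $\|\pi\|\le\sigma/10$.

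The new point is $u^+=T(e+h)$ with $h=d^\circ+(e+d^\circ)\pi$, so $\|h-d^\circ\|\le0.102\sigma$. Both $\|h\|$ and $\|d-h\|$ are therefore at most $1.102\sigma<0.024$. By Lemma 2.2(b),
$$\|s^+-s(d^\perp)\|\le(0.102+1.102/20)\sigma\le0.16\sigma .$$

Moreover, $g_i^+\ge\delta_i$ implies $w_i^+\ge s_i\ge\|d^\perp_{(i)}\|$. Hence $\chi^+\le0.16\sigma$, while (7) gives $\sigma^+\le0.66\sigma+\chi$. Adding,
$$\Psi^+\le\Psi-0.18\sigma\le0.91\Psi.\qquad∎$$

We can now prove the iteration bound. Put
$$k^*=\big\lceil400\sqrt\nu\,\log(1/\bar\mu)\big\rceil .$$

**Theorem 3.1** *Let $V$ be any Euclidean Jordan algebra, let $A$ be surjective, and let the starting eigenvalues be regular. Then Algorithm 1 is well defined and stops after at most*
$$1+38000\,r^{3/2}k^*=O\big(r^{3/2}\sqrt\nu\,\mathcal L\big)$$
*iterations. It returns a point satisfying Lemma 2.5(i), or establishes the conclusion of Lemma 2.5(ii).*

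**Proof:** Initially $\sigma=0$. The parameter $\mu$ is reduced only when $\sigma\le1/200$. Immediately after a reduction, Lemma 2.2(a) gives $\sigma\le1/100$, and so $\Psi\le1/50$.

Until the next reduction, Lemma 3.1 applies at every execution of Step 3. It keeps $\lambda$ regular, so (5) is uniquely solvable by Lemma 2.3. After at most $\lceil13\log4/\gamma\rceil$ executions, $\sigma\le1/200$.

Counting the iteration that detects this, each reduction is followed by at most $19/\gamma=38000\,r^{3/2}$ iterations at the new value of $\mu$. Finally $t^{k^*}\le\bar\mu$, so there are at most $k^*$ reductions. ∎

### 3.3 Boundedness of Iterates

The next bound needs no feasibility assumption. Let $\Gamma$ be the largest of the eigenvalues of $u^0$ and $v^0$.

**Lemma 3.2** *If $\mu\le1$ and $\sigma\le1/50$, then all eigenvalues of $u$ and $v$ are at most $3\nu\Gamma$. The pair (3) satisfies*
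$$\max\{\|u'-u\|,\|v'-v\|\}\le3\nu\Gamma\sigma.$$

**Proof:** Expanding $\langle u'-\mu u^0,v'-\mu v^0\rangle=0$ gives
$$\langle u',v^0\rangle+\langle u^0,v'\rangle=\nu-\sigma^2+\mu\nu\le2\nu .$$
Now $u'\succeq(1-\sigma)u$, $v'\succeq(1-\sigma)v$ and $u^0,v^0\succeq e/\Gamma$. So $\operatorname{tr}u+\operatorname{tr}v\le3\nu\Gamma$.

For the last claim, $u'-u=Td$ and $v'-v=-\mu T^{-*}d$. By (A3), $\|T\|=\lambda_{\max}(u)$ and $\|\mu T^{-*}\|=\lambda_{\max}(v)$. ∎

**Remark 3.1** The output is formed from $(u',v')$, which need not share a frame. If a commuting pair is wanted, repeat Steps 1 and 3 at the final $\mu$. For any $0<\eta\le1/200$, Lemma 3.1 gives $\sigma\le\eta$ within $O(r^{3/2}\log(1/\eta))$ further iterations. The commuting iterate $(u,v)$ is then within $3\nu\Gamma\eta$, in each component, of a pair to which Lemma 2.5 applies.

## 4 An Algorithm with Plane Rotations

In this section we remove the factor $r^{3/2}$ by treating the planes $(j,l)$ one at a time. We first describe the algorithm and then prove its bound.

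### The Algorithm

Let $m\in\operatorname{Int}Sq$, so that every $m_j>0$. Suppose $m_{jl}\ne0$ for some $j<l$. Put
$$\xi=\frac{\sqrt2\,m_{jl}}{\|m_{jl}\|},\qquad D=4[L(f_j),L(\xi)],\qquad\tan2\phi=\frac{\sqrt2\,\|m_{jl}\|}{m_l-m_j}.\tag{8}$$
Take $|\phi|\le\pi/4$, with $\phi=\pi/4$ if $m_j=m_l$. The *plane rotation* at $(j,l)$ is
$$Q\leftarrow Q\exp(\phi D),\qquad m\leftarrow\exp(-\phi D)m .$$
It leaves $Qm$ unchanged.

For comparison, let $m=\lambda+\Delta\lambda+S\lambda$. By (1), the $(j,l)$ term of $S$ is $\phi_ND$, where $2\phi_N=\sqrt2\|m_{jl}\|/(\lambda_l-\lambda_j)$. So (8) is the nonlinear counterpart of Newton's angle, and it stays finite when eigenvalues coincide.

**Algorithm 2** is Algorithm 1 with two changes. In Step 1, solve for $\Delta u$ and $\Delta y$ using (4), and put $d=T^{-1}\Delta u$. By Lemma 2.1 this is possible whether or not $\lambda$ is regular. Step 3 is replaced by the following.

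3′. Set $m=\Pi(e+d)$. In each block $i$, perform $3r_i(r_i-1)$ plane rotations, each at a pair $j<l$ of the block that maximizes $\|m_{jl}\|^2/(m_jm_l)$. Stop early in a block that becomes diagonal. Then set $\lambda\leftarrow m^\circ$.

### Convergence Results

**Lemma 4.1** *If $\sigma\le1/100$, then after Step 3′ we have $\sigma^+\le\sigma/2$.*

**Proof:** We first work in one block $i$ and drop its subscript. Define
$$p=P(m^\circ)^{-1/2}m-e,\qquad\Phi=\log\frac{\det m^\circ}{\det m}=-\log\det(e+p).$$
Thus $p^\circ=0$ and $p_{jl}=m_{jl}/\sqrt{m_jm_l}$ for $j\ne l$.

Since $\operatorname{tr}p=0$, $\Phi$ is the sum of $\varphi(\theta)=\theta-\log(1+\theta)\ge0$ over the eigenvalues $\theta$ of $p$. We have $\theta^2/3\le\varphi(\theta)\le\theta^2$ for $|\theta|\le\frac12$, and $\varphi(\theta)>0.09$ for $|\theta|\ge\frac12$. Therefore
$$\|p\|^2/3\le\Phi\le\|p\|^2\qquad\text{whenever }\Phi\le0.09.\tag{9}$$
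At the start $m=\Pi(e+d)$, so
$$\Phi=\sum_j\log(1+d_j)-\log\det(e+d)\le\operatorname{tr}d-\log\det(e+d)\le s_i^2 .$$

Consider the rotation (8). By (A1), $\xi^2=f_j+f_l$. Direct computation gives
$$D(f_j-f_l)=-2\xi,\qquad D\xi=2(f_j-f_l).$$
Also $D$ annihilates $f_j+f_l$ and every other $f_k$.

The new diagonal entries are $\tilde m_k=\langle m,\exp(\phi D)f_k\rangle$. Only those with indices $j$ and $l$ change. Their sum is preserved, and
$$\tilde m_j-\tilde m_l=(m_j-m_l)\cos2\phi-\sqrt2\,\|m_{jl}\|\sin2\phi .$$
By (8), the square of this difference is $(m_j-m_l)^2+2\|m_{jl}\|^2$. Hence
$$\tilde m_j\tilde m_l=m_jm_l\big(1-\tfrac12\|p_{jl}\|^2\big).$$

The determinant of $m$ does not change, so $\Phi$ decreases by at least $\frac12\|p_{jl}\|^2$. By the choice of the pair and (9),
$$\tfrac12\|p_{jl}\|^2\ge\frac{\|p\|^2}{r_i(r_i-1)}\ge\frac{\Phi}{r_i(r_i-1)}.$$
After all the rotations, $\Phi\le\exp(-3)s_i^2$. Apply (9) again and sum over the blocks. The final $p\in U$ satisfies $\|p\|\le0.39\sigma$.

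Put $T^+=Q^+P((\lambda^+)^{1/2})$, and write $u^+=T^+e=T(e+h)$. The rotations preserve $Qm$, so
$$T(e+d)=T^+(e+p).$$
This identity gives $d-h=T^{-1}T^+p$. It also gives $(1-\|p\|)(e+h)\preceq e+d\preceq(1+\sigma)e$. By (A3),
$$\|d-h\|\le\lambda_{\max}(e+h)\,\|p\|\le\frac{1+\sigma}{1-\|p\|}\|p\|\le0.4\sigma .$$
Thus $\|h\|\le1.4\sigma$. Lemma 2.2(b) now yields $\sigma^+\le0.4\sigma+0.07\sigma\le\sigma/2$. ∎

**Theorem 4.1** *Let $V$ be any Euclidean Jordan algebra and let $A$ be surjective. From any $x^0\in\operatorname{Int}Sq$ given in polar form, Algorithm 2 is well defined and stops after at most*
$$2k^*+1=O(\sqrt\nu\,\mathcal L)$$
*iterations. It returns a point satisfying Lemma 2.5(i), or establishes the conclusion of Lemma 2.5(ii).*

**Proof:** Initially $\sigma=0$. After each reduction of $\mu$, Lemma 2.2(a) gives $\sigma\le1/100$. By Lemma 4.1, at most one execution of Step 3′ restores $\sigma\le1/200$, and one more iteration detects this. There are at most $k^*$ reductions. ∎

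## 5 Examples

We give the cost of an iteration for SDP, and then a program on which the algorithm of [2] fails.

### 5.1 Symmetric Matrices

Let $V$ consist of the real symmetric matrices of order $r$, with $q$ linear constraints. Then $Q$ is conjugation by an orthogonal matrix, and (8) defines a Givens rotation.

Eliminating $\Delta x$, $\Delta z$ and $\Delta\kappa$ from (4) leaves two systems with the positive definite matrix $AP(x)A^*$, and one scalar equation. This takes $O(qr^3+q^2r^2+q^3)$ operations.

One plane rotation takes $O(r)$ arithmetic operations and square roots. If the pivots are kept in a heap, it also takes $O(r\log r)$ comparisons. So Step 3′ needs $O(r^3)$ arithmetic operations and does not raise their order per iteration.

### 5.2 A Program on Which the Unmodified Algorithm Fails

Write a symmetric $2\times2$ matrix as
$$X=\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix},$$
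and similarly for $Z$. Then $\langle X,Z\rangle=2(x_0z_0+x_1z_1+x_2z_2)$. The two matrices commute if and only if $x_1z_2=x_2z_1$.

Take $AX=(x_0,x_2)$, $b=(1,\frac12)$ and $c=\operatorname{diag}(1,-1)$. The dual equation amounts to $z_1=1$. Both programs are strictly feasible. They have the unique, strictly complementary solution
$$x=\big(1,-\tfrac{\sqrt3}2,\tfrac12\big),\qquad z=\big(\tfrac2{\sqrt3},1,-\tfrac1{\sqrt3}\big).$$

The algorithm of [2, §3.1] keeps a commuting positive definite pair in a neighborhood $\mathcal N$. Here $\mathcal N$ is defined by $\lambda_j\omega_j\ge\gamma_c\langle X,Z\rangle/2$ and
$$\|AX-b\|\le\max\Big\{\epsilon_p,\frac{\langle X,Z\rangle}{\gamma_p}\Big\},\qquad\|A^*y+Z-c\|\le\max\Big\{\epsilon_d,\frac{\langle X,Z\rangle}{\gamma_d}\Big\}.$$
Its reference step size $\hat\alpha^k$ is defined so that the arc
$$(\lambda+\alpha\Delta\lambda,\ \omega+\alpha\Delta\omega,\ y+\alpha\Delta y,\ Q\exp(\alpha S)),\qquad0\le\alpha\le\hat\alpha^k,$$
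stays in $\mathcal N$, with $\langle X,Z\rangle$ no larger than at $\alpha=0$. The algorithm can stop only if $\langle X,Z\rangle<\epsilon_c$ or $\operatorname{tr}X+\operatorname{tr}Z>\Upsilon$.

**Proposition 5.1** *Let $\gamma_c=1/20$, $\gamma_p=\gamma_d=100$, $\epsilon_p,\epsilon_d,\epsilon_c\le0.08$ and $\Upsilon\ge11$. Start that algorithm at any point of $\mathcal N$ with $x_1>0$ and $\langle X,Z\rangle\le8$. At each iteration use a common step size in $[0,\hat\alpha^k]$ for all variables. Then neither stopping criterion is ever met.*

**Proof:** Every iterate is joined to the start by a continuous curve in $\mathcal N$ on which $\langle X,Z\rangle\le8$. On this curve both residuals are at most $0.08$. Hence $|x_0-1|$, $|x_2-\frac12|$ and $|z_1-1|$ are at most $0.08$.

Commutation gives $x_1z_2=x_2z_1>0$. So $x_1$ never vanishes, and $x_1$ and $z_2$ remain positive. Since $Z$ is positive definite, $z_0>z_1$. Therefore
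$$8\ge\langle X,Z\rangle\ge2x_0z_0\ge2(0.92)^2>\epsilon_c .$$
It also follows that $\operatorname{tr}X+\operatorname{tr}Z=2x_0+2z_0\le2.16+8/0.92<11$. ∎

The proposition covers all starting values $(\lambda,\omega,y,Q)$ near the feasible, regular pair $x=(1,\frac12,\frac12)$, $z=(\frac52,1,1)$. For this pair $\langle X,Z\rangle=7$ and the smaller product $\lambda_j\omega_j$ exceeds $0.3$. The common step size $\hat\alpha^k$ satisfies the acceptance rules of [2], so the hypothesis of [2, Theorem 3.1] cannot simply be deleted.

Along these runs $\lambda$ and $\omega$ are ordered in the same way. The relation $\lambda_j\omega_j=\mu$, which our algorithms maintain, excludes this.

## 6 Conclusion

With safeguards, the Q method has a deterministic worst-case iteration bound on every symmetric cone. We need only a surjective constraint map, exact arithmetic and, for the exponential update, a regular start. The bound is $O(r^{3/2}\sqrt\nu\,\mathcal L)$ with the exponential update and $O(\sqrt\nu\,\mathcal L)$ with plane rotations. We do not know whether the factor $r^{3/2}$ is necessary for the first update, or whether similar bounds hold in wide neighborhoods.

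## A Appendix

### A.1 Basics of Jordan Algebra

The following facts are in [5, Chapters II–IV], or are immediate from results there.

**(A1)** The space $U$ is the orthogonal direct sum of the Peirce spaces $U_{jl}=U_{lj}$, $j\le l$. Here $U_{jj}=\mathbb Rf_j$, and $U_{jl}=0$ when $j$ and $l$ lie in different blocks. For $j\ne k$,
$$U_{jk}U_{jk}\subset U_{jj}+U_{kk},\qquad U_{jk}U_{kl}\subset U_{jl}\quad(l\ne j).$$
Peirce spaces with no common index have zero product. If $\xi\in U_{jk}$ and $j\ne k$, then $\xi^2=\frac12\|\xi\|^2(f_j+f_k)$.

**(A2)** For $a=\sum a_jf_j$, the operators $L(a)$ and $P(a)$ act on $U_{jl}$ as the scalars $(a_j+a_l)/2$ and $a_ja_l$. Every element is diagonal in some frame, so $\|aa'\|\le\|a\|\,\|a'\|$.

**(A3)** If $a\in\operatorname{Int}Sq$, then $P(a)\in G$ and $\det(P(a)a')=(\det a)^2\det a'$. If $T\in G$, then $T^*\in G$, $P(Te)=TT^*$ and $(Te)^{-1}=T^{-*}e$. In particular, $\|T\|=\lambda_{\max}(Te)$.

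**(A4)** Each commutator $[L(a),L(a')]$ is a skew derivation, and the exponential of a derivation belongs to $K$. Elements of $K$ are orthogonal, lie in $G$ and preserve eigenvalues. Every element of $U$ has a polar form $Q\lambda$ with $Q\in K$ and $\lambda$ diagonal.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[2] F. Alizadeh and Y. Xia. The Q method for symmetric cone programming. AdvOl-Report 2004/18, McMaster University, 2004. Journal version: *J. Optim. Theory Appl.*, 149:102–137, 2011. Our references to numbered statements follow the report.

[3] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

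[4] J. Demmel and K. Veselić. Jacobi's method is more accurate than QR. *SIAM J. Matrix Anal. Appl.*, 13:1204–1245, 1992.

[5] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[6] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Programming*, 61:263–280, 1993.

[7] Yu. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

[8] Yu. Nesterov, M. J. Todd, and Y. Ye. Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems. *Math. Programming*, 84:227–267, 1999.

[9] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, 2020.

[10] S. H. Schmieta and F. Alizadeh. Extension of primal-dual interior point algorithms to symmetric cones. *Math. Programming*, 96:409–438, 2003.

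[11] N. J. Wildberger. Diagonalization in compact Lie algebras and a new proof of a theorem of Kostant. *Proc. Amer. Math. Soc.*, 119:649–655, 1993.

[12] Y. Xia and F. Alizadeh. The Q method for second order cone programming. *Comput. Oper. Res.*, 35:1510–1538, 2008.

[13] X. Xu, P.-F. Hung, and Y. Ye. A simplified homogeneous and self-dual linear programming algorithm and its implementation. *Ann. Oper. Res.*, 62:151–171, 1996.

[14] Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 19:53–67, 1994.
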